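# Approximate Projection onto Products of Monarch Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Monarch matrices can be fitted to a dense matrix optimally in polynomial time. The larger class $\mathcal{MM}^*$ of products of two Monarch matrices contains convolutions and permutations, but its known factorization algorithm needs an input that lies exactly in the class. We give an approximate projection algorithm for arbitrary $n\times n$ inputs. Its Frobenius error is within a factor $O(\log^3 n)$ of the best product with unitary outer factors, up to an arbitrarily small additive term. For outer factors of condition number $\kappa$ (after balancing the middle factor), the ratio is $O(\kappa^2\sqrt{\log 2\kappa}\,\log^3 n)$. No spectral gap, genericity or bound on the noise is assumed. The output has three block-diagonal factors, two input-dependent permutations and $O(n^{3/2}\log n)$ parameters. Some enlargement of the output class is necessary: if the output must lie in $\mathcal{MM}^*$, then achieving any finite ratio is NP-hard, even for orthogonal inputs.

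## 1 Introduction

Replacing a trained dense layer by a structured one calls for a *projection*: a structured matrix close to the given weights. The main theorem of Dao et al. [1] solves this problem exactly, in time $O(n^{5/2})$, for the class $\mathcal M$ of Monarch matrices.

Their expressiveness results mostly concern the larger class $\mathcal{MM}^*$, and the difference matters. A matrix can belong to $\mathcal{MM}^*$ while its projection on $\mathcal M$ keeps only an $n^{-1/2}$ fraction of its squared norm (Section 3.2). For $\mathcal{MM}^*$, [1, Theorem 2] gives only a factorization algorithm. It requires (1) exact membership, (2) invertibility, and (3) a middle factor whose blocks have no zero entries. We extend the projection theorem, in approximate form, to this class.

**Projection.** The difficulty is to find $2\sqrt n$ unknown bases at once. They need not be unique or stable under noise, so we do not try to recover them. We instead construct a random walk that produces small, nearly invariant subspaces. The walk covers the whole space evenly, and an entropy argument shows that it is short. Its length controls the approximation error.

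**Hardness.** Zero entries in the middle factor let a matrix split into small pieces. Packing the pieces into the fixed pattern of $\mathcal{MM}^*$ encodes edge coloring.

Our results are as follows.

- We approximate any matrix with error within a **polylogarithmic factor** of its distance to the well-conditioned part of $\mathcal{MM}^*$, using $O(\log n)$ times as many parameters (Theorem 1). The error is never larger than that of the projection in [1].
- We show that **projection onto $\mathcal{MM}^*$ itself is NP-hard to approximate within any factor** (Theorem 2). The same theorem shows that requirement (3) cannot simply be dropped.

## 2 Related Work and Background

### 2.1 Related Work

**Butterfly approximation.** The closest extension of Monarch projection is due to Le, Zheng, Riccietti and Gribonval [2]. They obtain the ratio $\sqrt{L-1}$ for *chainable* products of $L$ factors, which are characterized by rank conditions on submatrices. Persson et al. [3] obtain a comparable ratio with a recursive algorithm, and also analyze a matrix-free version. These results do not cover kaleidoscope products [4] or $\mathcal{MM}^*$, which are not chainable. The class $\mathcal{MM}^*$ is a case of the BLAST format [5], which is fitted by gradient methods. We know of no earlier approximation ratio for it. Fixed-support factorization is NP-hard when the supports are part of the input [6]. In Theorem 2 the supports depend only on $n$.

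**Joint diagonalization.** The factorization in [1] uses simultaneous diagonalization. For nearly commuting symmetric matrices, He and Kressner [7] prove a gap-free guarantee with a loss polynomial in the dimension. Maehara and Murota [8] find approximate block structure from matrices that nearly commute with the input. We use the same kind of commutator form.

**Techniques.** Our local step is a matrix version of $\ell_1$-regularized PageRank [9, 10] and of the divisible sandpile [11]. Its basic positivity properties are standard for noncommutative Dirichlet forms [12]. Our sampling rule and its entropy identity come from the Scrooge ensemble of Jozsa, Robb and Wootters [13]. Bounding a number of rounds by a decrease in entropy is familiar from correlation rounding [14]. To treat non-unitary factors, we use Gurvits's operator scaling objective [15] and adapt the constrained Newton method of Allen-Zhu et al. [16]. The distance moved by operator scaling has been studied for the Paulsen problem [17].

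### 2.2 Monarch Matrices

Let $n=m^2$ with $m\ge2$, and work over $\mathbb R$ or $\mathbb C$. Index coordinates by pairs in $[m]^2$, and let $P$ be the permutation that swaps the two entries of a pair. Unless stated otherwise, *block-diagonal* means that the blocks have size $m\times m$.

The class $\mathcal M$ consists of the matrices $PLP^\top R$ with $L,R$ block-diagonal. The class $\mathcal{MM}^*=\{M_1M_2^*:M_1,M_2\in\mathcal M\}$ consists of the matrices
$$M=(PL_1P^\top)\,R\,(PL_2P^\top),\qquad L_1,R,L_2\text{ block-diagonal}.\tag{1}$$
We call $L_1,L_2$ the *outer factors*. After conjugation by $P$, this reads
$$M=L_1DL_2,\qquad\text{where every }m\times m\text{ block of }D\text{ is diagonal}.\tag{2}$$
Conjugation preserves the Frobenius norm, so we use the coordinates of (2) in all algorithms and proofs.

## 3 Monarch Products: Definitions & Algorithms

Sections 3.1 and 3.2 describe the matrices we compete with and the matrices we output. Section 3.3 gives the projection algorithm, and Section 3.4 the hardness result. Full proofs are in Appendix B.

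### 3.1 Parametrization

**Definition 3.1.** Let $\mathcal U$ be the set of matrices (1) with $L_1,L_2$ unitary and $R$ arbitrary. For $\kappa\ge1$, let $\mathcal{MM}^*_\kappa$ consist of $\mathcal U$ together with all matrices (1) in which every row and column of $R$ has unit norm and $L_1,L_2$ have condition number at most $\kappa$.

Both sets are closed, because the factors of a bounded sequence can be chosen bounded.

**Definition 3.2.** Fix a large absolute constant $C_0$. A *wide product* is an $n\times n$ matrix
$$P\,\hat L_1\,P_1\,\hat R\,P_2\,\hat L_2\,P^\top .$$
Here $P_1,P_2$ are permutation matrices. The matrices $\hat L_1$ and $\hat L_2^*$ are block-diagonal with $m$ blocks, each having $m$ rows and at most $C_0m\log n$ columns. The matrix $\hat R$ is block-diagonal, with rectangular blocks of at most $C_0m$ rows and columns.

### 3.2 Expressiveness and Efficiency

**Expressiveness.** Taking the SVD of each block of $R$ shows that $\mathcal U$ consists of the matrices $M_1\Lambda M_2^*$, where $\Lambda$ is diagonal and $M_1,M_2$ are Monarch matrices with unitary factors. Over $\mathbb C$ it therefore contains all circulant matrices, by the four-step FFT.

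Every matrix covered by [1, Theorem 2] lies in $\mathcal{MM}^*_\kappa$ for some finite $\kappa$. Indeed, a square matrix with positive entries has a doubly stochastic diagonal scaling [18]. Apply this to the squared moduli in each block of $R$, and absorb the scalings into the invertible outer factors.

The matrix $P$ separates $\mathcal U$ from $\mathcal M$. It lies in $\mathcal U$, as the composition $(a,b)\mapsto(a-b,b)\mapsto(a-b,a)\mapsto(b,a)$ modulo $m$ shows. Among the slices that [1] truncates to rank one, $m$ are identity matrices and the rest vanish. Hence $\operatorname{dist}(P,\mathcal M)^2=n-\sqrt n$.

**Efficiency.** Every member of $\mathcal{MM}^*$, and so of $\mathcal M$, is a wide product. A wide product has $O(n^{3/2}\log n)$ parameters. Applying it takes three block-diagonal multiplications of that total cost.

### 3.3 Approximate Projection on $\mathcal{MM}^*$

As in [1], we work in exact arithmetic. An *operation* is an arithmetic step, a uniform or Gaussian draw, an eigendecomposition, or the solution of a convex quadratic program of size $\operatorname{poly}(n)$ with semidefinite constraints. We do not analyze rounding errors.

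**Theorem 1.** *There is a randomized algorithm that, given any $n\times n$ matrix $A$, $\kappa\ge1$ and $\varepsilon\in(0,1)$, uses $\operatorname{poly}(n,\log\kappa,\log(1/\varepsilon))$ operations and returns the factors of a wide product $\hat A$. With probability at least $1-1/n$,*
$$\|A-\hat A\|_F\le C\kappa^2\sqrt{\log 2\kappa}\;\log^3 n\cdot\operatorname{dist}(A,\mathcal{MM}^*_\kappa)+\varepsilon\|A\|_F ,$$
*where $C$ is an absolute constant. Moreover, $\|A-\hat A\|_F\le\operatorname{dist}(A,\mathcal M)$ always holds.*

We describe the algorithm for $\mathcal U$. Appendix B.5 reduces the general case to this one by rescaling.

Let $N=2n$, and let $\mathcal H$ be the space of Hermitian block-diagonal $N\times N$ matrices. Write $\operatorname{bd}$ for the map that keeps the $2m$ diagonal blocks of a matrix. Define
$$S=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad \Delta X=\tfrac12\operatorname{bd}\big([S,[S,X]]\big)\quad(X\in\mathcal H),\qquad \theta=\frac1{80m}.$$
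The operator $\Delta$ plays the role of a graph Laplacian.

If $A\in\mathcal U$, then $S$ has $m$ mutually orthogonal invariant subspaces, each spanned by one vector from every block. We call them *threads*. Starting from a vector $u$, we let its mass diffuse under $\Delta$, and each dimension absorbs at most $\theta$. If much of the mass is absorbed, then $u$ must have been spread over many threads. A random vector drawn from the absorbed mass is then more concentrated on individual threads, and this can happen only a few times.

**Local step.** Fix a parameter $\gamma>0$. For a unit vector $u$ supported in one block and a *rate* $\beta>0$, put
$$p_\beta=\operatorname*{argmin}_{p\in\mathcal H,\ p\succeq0}\ \tfrac12\langle p,(\beta+\Delta)p\rangle+\theta\operatorname{tr}p-u^*pu,\qquad r_\beta=uu^*-(\beta+\Delta)p_\beta.\tag{3}$$
Let $\beta$ be the first of $\gamma,2\gamma,4\gamma,\dots$ with $\operatorname{tr}r_\beta\le\frac12$. If $\beta=\gamma$, set $(p,r,s)=(p_\beta,r_\beta,\beta p_\beta)$. Otherwise, let $(p,r,s)$ be the average of the two triples
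$$(p_\beta,\ r_\beta,\ \beta p_\beta)\quad\text{and}\quad(p_{\beta/2},\ r_{\beta/2},\ \tfrac\beta2p_{\beta/2}).$$

**Sampling.** For nonzero $z\succeq0$ in $\mathcal H$, the procedure $\mathrm{Sample}(z)$ picks a block $v$ with probability $\operatorname{tr}z_v/\operatorname{tr}z$. It draws $x$ from the Gaussian law $\mathcal N(0,z_v/\operatorname{tr}z_v)$ reweighted by $\|x\|^2$, and returns $u=x/\|x\|$. Thus $\mathbb E\,uu^*=z/\operatorname{tr}z$. To implement the reweighting, pick an eigendirection with probability equal to its eigenvalue, and give the squared modulus of that coordinate two extra degrees of freedom.

**The walk.** Start at a uniformly random coordinate vector $u_0$. At $u_j$, compute the local step $(p_j,r_j,s_j)$, with rate $\beta_j$. Then do one of the following:

1. With probability $\operatorname{tr}r_j$, set $u_{j+1}=\mathrm{Sample}(r_j)$.
2. With probability $\operatorname{tr}(s_j-\gamma p_j)$, set $u_{j+1}=\mathrm{Sample}(s_j-\gamma p_j)$.
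3. With probability $\gamma\operatorname{tr}p_j$, stop.

Lemma B.1 shows that this is well defined. The steps are numbered $j=0,\dots,T-1$.

> **Algorithm 1** (approximation at scale $\gamma$)
>
> Set $K=\lceil24\ln N\rceil$ and $i_0=\lceil2\log_2N\rceil$.
>
> 1. For $k=1,\dots,4KN^3$, independently:
>    - Draw $j$ uniformly from $\{0,\dots,N^2-1\}$, and draw $i\ge1$ with probability $2^{-i}$. Put $\lambda=2^{-i}/\gamma$.
>    - Run a new walk up to step $j$. If $j<T$ and $i\le i_0$, take the spectral projections $Q_k=\mathbf 1[p_j>2\lambda]$ and $Q_k'=\mathbf 1[p_j>\lambda]$. Otherwise set $Q_k=Q'_k=0$.
> 2. Put $\Sigma=\sum_kQ_k$. If $\Sigma$ is singular or $\|\sum_kQ'_k\|>48K$, return $0$.
> 3. Return the upper right $n\times n$ block of $\hat S=\sum_kQ'_kSQ_k\Sigma^{-1}$.

### 3.4 Hardness of Projection on $\mathcal{MM}^*$

The next theorem explains why Theorem 1 returns a wide product.

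**Theorem 2.** *Given a rational orthogonal $n\times n$ matrix $A$, it is NP-hard to distinguish $A\in\mathcal U$ from $\operatorname{dist}(A,\mathcal{MM}^*)\ge1/(100n)$. This holds over $\mathbb R$ and over $\mathbb C$.*

Consequently, for $\varepsilon<n^{-3/2}/100$ and any finite $\alpha(n)$, it is NP-hard to find a member of $\mathcal{MM}^*$ with error at most $\alpha(n)\operatorname{dist}(A,\mathcal U)+\varepsilon\|A\|_F$. Exact factorization of invertible members of $\mathcal{MM}^*$ is also NP-hard.

## 4 Conclusion

Monarch projection extends to well-conditioned products of two Monarch matrices, at the price of a polylogarithmic factor in the error and a logarithmic factor in the parameter count. An exact extension is NP-hard. Our algorithm is much slower than the projection in [1], and we have not tested it experimentally. It remains open whether $O(n^{3/2})$ parameters suffice, whether the ratio can be made independent of $n$, and whether the dependence on $\kappa$ can be removed.

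## Appendix A. Notation Review

We write $\langle X,Y\rangle=\operatorname{tr}X^*Y$ and $[X,Y]=XY-YX$. The norm $\|\cdot\|$ is the operator norm, and distances are Frobenius distances. A *state* is a positive semidefinite element of $\mathcal H$ with trace one. For nonzero $z\succeq0$ we put $\bar z=z/\operatorname{tr}z$. Sums over $j$ range over the steps $0\le j<T$ of the walk.

Multiplying a block row by a block column gives
$$\Big\|\sum_kY_kZ_k\Big\|_F^2\le\Big\|\sum_kZ_k^*Z_k\Big\|\,\sum_k\|Y_k\|_F^2.\tag{4}$$

For $X,Y\in\mathcal H$ we have $\langle X,\Delta Y\rangle=\frac12\langle[S,X],[S,Y]\rangle$. So $\Delta$ is self-adjoint and positive semidefinite, with $\Delta I=0$ and $\operatorname{tr}\Delta X=0$. We write $\|X\|_\beta^2=\langle X,(\beta+\Delta)X\rangle$.

Let $X\in\mathcal H$ have eigenvalues $x_a$, and write $S$ in an eigenbasis of $X$. For any real function $\phi$,
$$\langle\phi(X),\Delta X\rangle=\tfrac12\sum_{a,b}|S_{ab}|^2\,(\phi(x_a)-\phi(x_b))(x_a-x_b).\tag{5}$$
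It follows that, for $\beta>0$,
$$(\beta+\Delta)X\succeq0\ \Longrightarrow\ X\succeq0.\tag{6}$$
Indeed, with $\phi(x)=\min(x,0)$ we get $0\ge\langle\phi(X),(\beta+\Delta)X\rangle\ge\beta\|\phi(X)\|_F^2$.

## Appendix B. Theory

### B.1 Properties of the Walk

This subsection holds for every $A$ and $\gamma$.

**Lemma B.1.** *The search in the local step ends at a rate $\beta\le\max(\gamma,8\|S\|^2)$. Its output satisfies:*

1. *$\Delta p=uu^*-r-s$, and $r+s$ is a state.*
2. *$p\succeq0$, $\operatorname{rank}p\le160m$ and $0\preceq r\preceq\theta I$.*
3. *$\max(\gamma,\beta/2)\,p\preceq s\preceq\beta p$ and $\operatorname{tr}s\ge\frac14$.*
4. *If $\beta>\gamma$, then $\operatorname{tr}r\ge\frac14$. If $\beta=\gamma$, then $\gamma\operatorname{tr}p\ge\frac12$.*
5. *For $\lambda>0$, the projections $Q=\mathbf 1[p>2\lambda]$ and $Q'=\mathbf 1[p>\lambda]$ satisfy $\|(I-Q')SQ\|_F^2\le1/\lambda$.*

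*Proof.* First let $\beta>0$ be arbitrary. Problem (3) is strictly convex, and its optimality conditions are $r_\beta\preceq\theta I$ and $(\theta I-r_\beta)p_\beta=0$. So $r_\beta$ acts as $\theta$ on the range of $p_\beta$ and preserves its kernel. For $x$ in that kernel,
$$x^*r_\beta x=|u^*x|^2+x^*\operatorname{bd}(Sp_\beta S)x\ge0.$$
Hence $r_\beta\succeq0$. Taking traces in (3) gives $\operatorname{tr}r_\beta+\beta\operatorname{tr}p_\beta=1$. Therefore $\theta\operatorname{rank}p_\beta\le\operatorname{tr}r_\beta\le1$. Also,
$$1-\theta\le u^*(uu^*-r_\beta)u\le(\beta+2\|S\|^2)\operatorname{tr}p_\beta.$$
Thus $\beta\operatorname{tr}p_\beta\ge\frac12$ whenever $\beta\ge4\|S\|^2$, and the search ends as claimed.

The selected rate has $\beta\operatorname{tr}p_\beta\ge\frac12$. If $\beta>\gamma$, it also has $\operatorname{tr}r_{\beta/2}>\frac12$. Items 1–4 now follow from the definition of $(p,r,s)$.

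For item 5, take a nondecreasing $\phi$ that is $0$ on $[0,\lambda]$ and $1$ on $[2\lambda,\infty)$. By (5) and item 1,
$$\lambda\|(I-Q')SQ\|_F^2\le\langle\phi(p),\Delta p\rangle\le u^*\phi(p)u\le1.\qquad\square$$

Since the rates are bounded, the stopping probability $\gamma\operatorname{tr}p_j\ge\gamma/(4\beta_j)$ is bounded below. Hence $\mathbb ET<\infty$. Put $\sigma_j=u_ju_j^*$ and $\rho_j=r_j+s_j$, so that $\Delta p_j=\sigma_j-\rho_j$.

**Lemma B.2 (even coverage).** $\ \mathbb E\sum_jp_j=I/(\gamma N)$.

*Proof.* We have $(\gamma+\Delta)p_j=\sigma_j-(\rho_j-\gamma p_j)$. The last bracket is the conditional expectation of $\sigma_{j+1}\mathbf 1_{T>j+1}$. Summing gives $(\gamma+\Delta)\,\mathbb E\sum_jp_j=\mathbb E\sigma_0=I/N$. Now use $\Delta I=0$. $\square$

Let $\zeta_j=\sigma_{j+1}$ if the walk continues after step $j$, and let $\zeta_j=\bar p_j$ if it stops. Given $u_j$, the mean of $\zeta_j$ is $\bar r_j$ in branch 1 of the walk, and $\bar s_j$ in branches 2 and 3 together. Its overall mean is $\rho_j$.

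For a concave function $\Psi$ from states to $[0,b]$, define the *gain*
$$g_j=\Psi(\rho_j)-\mathbb E[\Psi(\zeta_j)\mid u_j]\ge0 .$$
The sum $\sum_j(\Psi(\sigma_j)-\Psi(\zeta_j))$ telescopes and is at most $b$. Therefore
$$\mathbb E\sum_jg_j\le b+\mathbb E\sum_j\big(\Psi(\rho_j)-\Psi(\sigma_j)\big).\tag{7}$$

### B.2 Few Steps Move Mass Between Threads

In Sections B.2–B.4, fix $M=L_1DL_2\in\mathcal U$ and assume
$$\delta:=2\|A-M\|_F^2\le\gamma N.\tag{8}$$
The matrix $M$ is used only in the analysis.

The projections $J_t=I_m\otimes e_te_t^\top$ commute with $D$. Define the thread projections
$$\Pi_t=\operatorname{diag}(L_1J_tL_1^*,\ L_2^*J_tL_2)\in\mathcal H,\qquad t\in[m].$$
They sum to $I$ and have rank one in each block. They commute with $S_0=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$, so
$$\sum_t\langle\Pi_t,\Delta\Pi_t\rangle=\sum_{t\ne t'}\|\Pi_t(S-S_0)\Pi_{t'}\|_F^2\le\delta.\tag{9}$$

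A state $z$ has the thread distribution $\pi(z)=(\langle\Pi_t,z\rangle)_{t\in[m]}$. Define the *drift* of step $j$ as
$$d_j=\|\pi(\sigma_j)-\pi(\rho_j)\|_1 .$$
It vanishes when $\delta=0$. We first bound it in terms of matrices that depend only on the rate, and not on $u_j$.

**Lemma B.3.** *For every $\beta>0$ there are $h,\Gamma\succeq0$ in $\mathcal H$ with*
$$\operatorname{tr}h\le\delta/\beta,\qquad\|h\|_\beta^2\le16\delta,\qquad\operatorname{tr}\Gamma\le2\delta,$$
*such that every step of rate $\beta$ satisfies*
$$d_j\le2\sqrt{\langle h,\sigma_j\rangle}+6\sqrt{\langle h,\rho_j\rangle}+\langle\Gamma,p_j\rangle .$$

*Proof.* Smooth the thread projections by setting $W_t=\beta(\beta+\Delta)^{-1}\Pi_t$. Put $X_t=\Pi_t-W_t$, so that $\Delta W_t=\beta X_t$. Define
$$h=\sum_tX_t^2,\qquad\Gamma_t=\operatorname{bd}([S,W_t]^*[S,W_t]),\qquad\Gamma=\sum_t\Gamma_t.$$
By (6), $W_t\succeq0$. Since $\sum_tW_t=I$, we get $\sum_tW_t^2\preceq I$ and $h\preceq4I$.

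Expand the $\Pi_t$ in eigenvectors of $\Delta$. For an eigenvalue $x\ge0$, both $x^2/(\beta+x)$ and $x\beta^2/(\beta+x)^2$ are at most $x$. So (9) gives
$$\sum_t\|X_t\|_\beta^2\le\delta,\qquad\sum_t\langle W_t,\Delta W_t\rangle\le\delta.$$
These imply the two trace bounds.

Next, $[S,h]=\sum_t([S,X_t]X_t+X_t[S,X_t])$. By (4) and $\|h\|\le4$, we have $\langle h,\Delta h\rangle\le16\sum_t\langle X_t,\Delta X_t\rangle$. Together with $\|h\|_F^2\le4\sum_t\|X_t\|_F^2$, this gives $\|h\|_\beta^2\le16\delta$.

For the drift, drop the index $j$. Since $\Pi_t-W_t^2=\Pi_tX_t+X_tW_t$, Cauchy–Schwarz gives, for each state $z$,
$$\sum_t|\langle\Pi_t-W_t^2,z\rangle|\le2\sqrt{\langle h,z\rangle}.\tag{10}$$
The product rule for commutators gives $\Delta(W_t^2)=\beta(X_tW_t+W_tX_t)-\Gamma_t$. Using $\sigma-\rho=\Delta p$ and $\beta p\preceq2\rho$, we obtain
$$\sum_t|\langle W_t^2,\sigma-\rho\rangle|\le2\beta\sqrt{\langle h,p\rangle\operatorname{tr}p}+\langle\Gamma,p\rangle\le4\sqrt{\langle h,\rho\rangle}+\langle\Gamma,p\rangle.$$
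Add (10) for $z=\sigma$ and for $z=\rho$. $\square$

**Lemma B.4.** *For $0<x\le2$, the expected number of steps with $d_j>x$ is $O(x^{-4}\log(N/x))$.*

*Proof.* Put $\eta=(x/13)^2$. Fix a rate $\beta$, and take $h,\Gamma$ from Lemma B.3. Since $2\sqrt3+6\sqrt2+1<13$, a step of this rate has $d_j\le x$ provided that
$$\langle h,\sigma_j\rangle\le3\eta,\qquad\langle h,\rho_j\rangle\le2\eta,\qquad\langle\Gamma,p_j\rangle\le\eta.\tag{11}$$
If $\beta\ge4\gamma N/\eta$, then (11) always holds, by (8), the trace bounds and $\operatorname{tr}p_j\le2/\beta$. Only $O(\log(N/\eta))$ rates remain. It suffices to show that, at each of them, (11) fails $O(\eta^{-2})$ times in expectation.

Let $y\in\mathcal H$ minimize $\|y\|_\beta$ subject to $y\succeq h-\eta I$. Put $\mu=(\beta+\Delta)y$. Optimality gives $\mu\succeq0$ and $\langle\mu,y-h+\eta I\rangle=0$. Then $y\succeq0$ by (6), and
$$\eta\operatorname{tr}\mu=\langle\mu,h-y\rangle\le\|y\|_\beta\|h\|_\beta-\|y\|_\beta^2\le\tfrac14\|h\|_\beta^2\le4\delta.$$
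Also $\beta\operatorname{tr}y=\operatorname{tr}\mu$. By Lemma B.2 and (8),
$$\mathbb E\sum_j\beta\langle y,p_j\rangle\le\frac4\eta,\qquad\mathbb E\sum_j\langle\mu+\Gamma,p_j\rangle\le\frac6\eta.\tag{12}$$
Every step, whatever its rate, satisfies
$$\langle y,\sigma_j-\rho_j\rangle=\langle\Delta y,p_j\rangle=\langle\mu,p_j\rangle-\beta\langle y,p_j\rangle.\tag{13}$$

Apply (7) to $\Psi(z)=\min(\langle y,z\rangle,\eta)$. By (13), $\Psi(\rho_j)-\Psi(\sigma_j)\le\beta\langle y,p_j\rangle$. Hence $\mathbb E\sum_jg_j\le\eta+4/\eta$.

On the other hand, a step of rate $\beta$ with $\langle y,\rho_j\rangle\ge\eta$ has
$$g_j\ge\eta-\eta\operatorname{tr}r_j-\langle y,s_j\rangle\ge\frac\eta4-\beta\langle y,p_j\rangle,$$
by Lemma B.1(3). The expected number of such steps is therefore at most $\frac4\eta(\eta+\frac8\eta)\le36/\eta^2$. By (12), the expected number of steps with $\langle\mu+\Gamma,p_j\rangle\ge\eta$ is at most $6/\eta^2$.

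Every other step of rate $\beta$ has $\langle y,\rho_j\rangle\le\eta$ and $\langle\Gamma,p_j\rangle\le\eta$. By (13), it also has $\langle y,\sigma_j\rangle\le2\eta$. Since $h\preceq y+\eta I$, it satisfies (11). $\square$

### B.3 The Walk Is Short

Let $\operatorname{Ent}(z)\in[0,\ln m]$ be the Shannon entropy of $\pi(z)$. It is a concave function of the state $z$.

**Lemma B.5.** *For $\Psi=\operatorname{Ent}$, every step with $\beta_j>\gamma$ has gain $g_j\ge1/20$.*

*Proof.* Let $z$ be a state supported in one block, and let $x\sim\mathcal N(0,z)$. The threads define an orthonormal basis of that block. In this basis, $x_t$ is Gaussian with variance $\pi_t(z)$. For $u=\mathrm{Sample}(z)$ we thus have
$$\mathbb E\operatorname{Ent}(uu^*)=-\sum_t\mathbb E|x_t|^2\ln|x_t|^2+\mathbb E\|x\|^2\ln\|x\|^2=\operatorname{Ent}(z)-c_0+\mathbb E\|x\|^2\ln\|x\|^2.$$
Here $c_0=\mathbb E|\xi|^2\ln|\xi|^2$ for a standard Gaussian $\xi$. It equals $0.729\ldots$ over $\mathbb R$ and $0.422\ldots$ over $\mathbb C$. Since $a\ln a\le a^2-a$, the last term is at most $\operatorname{Var}\|x\|^2\le2\operatorname{tr}z^2\le2\|z\|$.

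Now let $u=\mathrm{Sample}(r)$, where $r=r_j$. Average over the $2m$ blocks, and use concavity and $r\preceq\theta I$. This gives
$$\operatorname{tr}r\cdot\mathbb E\operatorname{Ent}(uu^*)\le\operatorname{tr}r\cdot(\operatorname{Ent}(\bar r)-0.4)+4m\theta\le\operatorname{tr}r\cdot\operatorname{Ent}(\bar r)-\tfrac1{20},$$
because $\operatorname{tr}r\ge\frac14$ and $4m\theta=\frac1{20}$. The other two branches contribute at most $\operatorname{tr}s_j\cdot\operatorname{Ent}(\bar s_j)$. Concavity applied to $\rho_j=r_j+s_j$ finishes the proof. $\square$

**Proposition B.6.** *Under (8), $\mathbb ET=O(\log^5n)$.*

*Proof.* Two distributions on $m$ points at $\ell_1$ distance $d$ have entropies that differ by at most $\frac d2\ln m+H_2(d/2)$, where $H_2$ is the binary entropy [19]. This is at most $\frac1{80}+C_1d\ln n$ for an absolute constant $C_1\ge1$.

Put $x=1/(80C_1\ln n)$. Summing Lemma B.4 over the thresholds $x,2x,4x,\dots$ gives
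$$\mathbb E\sum_jd_j\le x\,\mathbb ET+O(x^{-3}\log(N/x))=x\,\mathbb ET+O(\log^4n).$$
A step of rate $\gamma$ stops the walk with probability at least $\frac12$, so there are at most two such steps in expectation. Lemma B.5 and (7) now give
$$\frac{\mathbb ET-2}{20}\le\ln m+\frac{\mathbb ET}{80}+C_1\ln n\cdot\mathbb E\sum_jd_j\le\frac{\mathbb ET}{40}+O(\log^5n).\qquad\square$$

### B.4 Projection with Unitary Outer Factors

We may assume that $n$ exceeds any fixed constant. For smaller $n$, the matrix $A$ is itself a wide product, by the choice of $C_0$.

**Proposition B.7.** *Algorithm 1 always returns a wide product $\hat A$. Under (8), with probability at least $\frac12$,*
$$\|A-\hat A\|_F^2=O(\gamma N\log^6n).$$

*Proof.* **Format.** Write the upper left $n\times n$ block of $Q_k'$ as $U_kU_k^*$, and the lower right block of $Q_k$ as $V_kV_k^*$. Choose the columns of $U_k$ and $V_k$ orthonormal, each supported in one block. Omit every $k$ for which $U_k$ or $V_k$ is empty. If $\Sigma_2$ is the lower right block of $\Sigma$, then
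$$\hat A=[U_1\ U_2\ \cdots]\ \operatorname{diag}_k(U_k^*AV_k)\ [V_1\ V_2\ \cdots]^*\,\Sigma_2^{-1}.$$
The middle blocks have at most $160m$ rows and columns, by Lemma B.1(2). Since $\Sigma\preceq\sum_kQ'_k\preceq48KI$, each block supports at most $48Km$ columns of the $U_k$, and likewise of the $V_k$. Sorting the columns by block defines $P_1$ and $P_2$. The block-diagonal matrix $\Sigma_2^{-1}$ is absorbed into $\hat L_2$.

**Coverage.** For $a\in[0,1]$,
$$\sum_{i=1}^{i_0}2^{-i}\mathbf 1[a>2^{1-i}]\ge\frac a2-N^{-2},\qquad\sum_{i=1}^{i_0}2^{-i}\mathbf 1[a>2^{-i}]\le2a.$$
Apply these inequalities to the eigenvalues of $\gamma p_j$. The steps that are never sampled contribute
$$\mathbb E\sum_{j\ge N^2}\gamma\operatorname{tr}p_j=\Pr[T>N^2]\le\mathbb ET/N^2 .$$
Lemma B.2 and Proposition B.6 therefore give
$$N^2\,\mathbb EQ_k\succeq\Big(\frac1{2N}-\frac{2\,\mathbb ET}{N^2}\Big)I\succeq\frac I{4N},\qquad N^2\,\mathbb EQ'_k\preceq\frac{2I}N.$$
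So $\mathbb E\Sigma\succeq KI$ and $\mathbb E\sum_kQ_k'\preceq8KI$.

We use the matrix Chernoff bounds [20]. Consider a sum of independent $N\times N$ matrices between $0$ and $I$, whose mean has spectrum in $[\mu_-,\mu_+]$. Then $\Pr[\lambda_{\min}\le\mu_-/2]\le Ne^{-\mu_-/8}$, and $\Pr[\lambda_{\max}\ge t]\le N2^{-t}$ for $t\ge2e\mu_+$. Hence, except with probability $2N^{-2}$, we have $\Sigma\succeq\frac K2I$ and the test in line 2 passes.

**Error.** We have $S-\hat S=\sum_k\big((I-Q_k')SQ_k\big)\big(Q_k\Sigma^{-1}\big)$. By (4),
$$\|A-\hat A\|_F^2\le\|S-\hat S\|_F^2\le\frac2K\sum_k\|(I-Q_k')SQ_k\|_F^2 .$$
By Lemma B.1(5), each summand has expectation at most $N^{-2}\,\mathbb ET\sum_{i\le i_0}2^{-i}\cdot2^i\gamma$. So the right-hand side has expectation at most $8\gamma Ni_0\,\mathbb ET=O(\gamma N\log^6n)$. By Markov's inequality, it exceeds four times this bound with probability at most $\frac14$. $\square$

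**Corollary B.8.** *Using $\operatorname{poly}(n,\log(1/\varepsilon))$ operations, we can find a wide product whose error, with probability at least $1-1/n$, is at most $O(\log^3n)\operatorname{dist}(A,\mathcal U)+\varepsilon\|A\|_F$.*

*Proof.* Assume $A\neq0$, and let $M$ be a nearest point of $\mathcal U$. Since $0\in\mathcal U$, we have $\delta\le2\|A\|_F^2$. Try $\gamma N=2^{1-i}\|A\|_F^2$ for $0\le i\le i_1$, where $i_1$ is a large multiple of $\log(n/\varepsilon)$. One of these values satisfies
$$\delta\le\gamma N\le\max(2\delta,\ 2^{1-i_1}\|A\|_F^2).$$
Run Algorithm 1 $\lceil\log_2n\rceil$ times for each value, and keep the output of least error. By Lemma B.1, each local step solves $O(\log(n/\varepsilon))$ programs (3). $\square$

### B.5 Projection with General Outer Factors

Let $k=2\kappa$ and $\ell=\ln k^2>1$. Let $\mathcal K$ be the set of pairs of block-diagonal Hermitian $n\times n$ matrices with $I\preceq G,H\preceq k^2I$. Define
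$$f(G,H)=\operatorname{tr}(GAHA^*)-\ln\det G-\ln\det H .$$

**Lemma B.9.** *Suppose $\|A\|_F\le2\sqrt n$ and $0<\xi<1$. By solving $O(\ell\log(n\ell/\xi))$ convex programs, we can find $(G,H)\in\mathcal K$ with $f(G,H)\le\min_{\mathcal K}f+\xi$.*

*Proof.* At the current point $(G,H)\in\mathcal K$, put $B=G^{1/2}AH^{1/2}$. For block-diagonal Hermitian $X,Y$, give the point $(G^{1/2}e^XG^{1/2},H^{1/2}e^YH^{1/2})$ the coordinates $(X,Y)$. Moving to it changes $f$ by
$$F(X,Y)+\sum_{a,b}|B_{ab}|^2\varphi(x_a+y_b),\qquad\varphi(z)=e^z-1-z.$$
Here $F(X,Y)=\langle X,BB^*-I\rangle+\langle Y,B^*B-I\rangle$, and $B$ is written in eigenbases of $X$ and $Y$, whose eigenvalues are $x_a$ and $y_b$.

Put $\tau=1/(4\ell)$. Minimize $F(X,Y)+\tau\|XB+BY\|_F^2$ subject to
$$0\preceq X+\ln G\preceq\ell I,\qquad0\preceq Y+\ln H\preceq\ell I,$$
and move to the point with coordinates $(\tau X,\tau Y)$.

The logarithm is operator monotone, so the coordinates of every point of $\mathcal K$ are feasible. Feasible pairs have $|x_a+y_b|\le2\ell$. On that range,
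$$\varphi(z)\ge\frac{z^2}{2+|z|}\ge\tau z^2,\qquad\varphi(\tau z)\le\tau^2z^2 .$$
By the first inequality, the value of the program is at most $\min_{\mathcal K}f-f(G,H)$. By the second, the move changes $f$ by at most $\tau$ times that value. So the gap to the minimum shrinks by a factor $1-\tau$. At the starting point $(I,I)$, the gap is at most $6n\ell$.

It remains to check that the move stays in $\mathcal K$. Put $Z_1=\ell I-\ln G$ and $Z_2=Z_1-X$. Both lie between $0$ and $\ell I$, so $X^2\preceq2\ell(Z_1+Z_2)$. Therefore
$$e^{\tau X}\preceq I+\tau X+\tau^2X^2\preceq I+Z_1\preceq e^{Z_1}=k^2G^{-1}.$$
The same argument for $-X$, with $Z_1=\ln G$, gives $e^{-\tau X}\preceq G$. These are the required bounds on the new $G$. The argument for $H$ is identical. $\square$

**Lemma B.10.** *Let $M=L_1DL_2$, where $D$ has unit rows and columns and the singular values of $L_1,L_2$ lie in $[1/k,1]$. If $(G,H)\in\mathcal K$ and $f(G,H)\le\min_{\mathcal K}f+\xi$, then*
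$$\operatorname{dist}(G^{1/2}AH^{1/2},\mathcal U)^2\le2\xi+42\,\ell k^4\|A-M\|_F^2.$$

*Proof.* Put $B=L_1^{-1}AL_2^{-1}$, so that $\|B-D\|_F\le k^2\|A-M\|_F$. Take block-diagonal polar decompositions $G^{1/2}L_1=U_1e^{X/2}$ and $L_2H^{1/2}=e^{Y/2}U_2$. Write $B$ and $D$ in block-diagonal eigenbases of $X$ and $Y$, and put $w_{ab}=e^{(x_a+y_b)/2}\le e^\ell$.

The diagonal blocks of $DD^*$ and $D^*D$ are identity matrices, so $D$ still has unit rows and columns in these bases. The point $((L_1L_1^*)^{-1},(L_2^*L_2)^{-1})$ lies in $\mathcal K$. Comparing $f(G,H)$ with the value there gives
$$\sum_{a,b}\Big(|B_{ab}|^2(w_{ab}^2-1)-2|D_{ab}|^2\ln w_{ab}\Big)\le\xi.\tag{14}$$

Consider one summand $t=|b|^2(w^2-1)-2|d|^2\ln w$, and put $\epsilon=|b-d|$. We claim that
$$|bw-d|^2\le2t+42\,\ell\epsilon^2.\tag{15}$$

If $|d|\le2\epsilon$, then $|b|\le3\epsilon$, and so $t\ge|bw|^2-(9+8\ell)\epsilon^2$. Also $|bw-d|^2\le2|bw|^2+8\epsilon^2$, which gives (15).

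If $|d|>2\epsilon$, put $\nu=|b|/|d|\ge\frac12$ and $\psi(x)=x^2-1-2\ln x$. Then $t=|d|^2(\psi(\nu w)-\psi(\nu))$. We have $\psi(x)\ge(x-1)^2$ for all $x>0$, and $\psi(x)\le5(x-1)^2$ for $x\ge\frac12$. Hence $(|b|w-|d|)^2\le t+5\epsilon^2$. Since $|bw-d|\le\big||b|w-|d|\big|+2\epsilon$, (15) follows again.

Summing (15) and using (14) gives the stated bound for the squared distance to $U_1DU_2\in\mathcal U$. $\square$

*Proof of Theorem 1.* We compute a list of wide products and return the one nearest to $A$. The list includes $0$, the projection of $A$ on $\mathcal M$ from [1, Theorem 1], and the output of Corollary B.8. This gives the last claim of the theorem.

Let $M$ be a nearest point of $\mathcal{MM}^*_\kappa$. If $M\in\mathcal U$, Corollary B.8 suffices. If $\|A-M\|_F\ge\frac12\|A\|_F$, the zero matrix suffices.

Otherwise $M=L_1DL_2$, where $D$ has unit rows and columns and $L_1,L_2$ have condition number at most $\kappa$. Put $c=\|L_1\|\|L_2\|$. Since $c\sqrt n/\kappa^2\le\|M\|_F\le c\sqrt n$, we have
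$$\tfrac12\|A\|_F\le c\sqrt n\le\tfrac32\kappa^2\|A\|_F.$$
By trying $O(\log2\kappa)$ powers of two, we may assume that we know some $c'\in[c,2c]$. Divide $A$ and $M$ by $c'$, and distribute the scalar so that $\|L_1\|=\|L_2\|$. The singular values of $L_1,L_2$ then lie in $[1/k,1]$, and $\frac23\sqrt n/k^2\le\|A\|_F\le2\sqrt n$.

Find $(G,H)$ by Lemma B.9, with $\xi=(\varepsilon/(nk))^{C_2}$ for a large constant $C_2$. Apply Corollary B.8 to $B=G^{1/2}AH^{1/2}$ with accuracy $\varepsilon/(2k^2)$, and call the result $\hat B$. The matrix $\hat A=G^{-1/2}\hat BH^{-1/2}$ is a wide product. Since $G,H\succeq I$ and $\|B\|_F\le k^2\|A\|_F$, Lemma B.10 gives
$$\|A-\hat A\|_F\le\|B-\hat B\|_F\le O(\log^3n)\Big(\sqrt\xi+k^2\sqrt\ell\,\|A-M\|_F\Big)+\tfrac\varepsilon2\|A\|_F .$$
The term containing $\sqrt\xi$ is at most $\frac\varepsilon2\|A\|_F$. Multiply $\hat A$ by $c'$ and add it to the list.

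We use the same iteration counts for every guess $c'$, so the total number of operations is as stated. $\square$

### B.6 Hardness

*Proof of Theorem 2.* Deciding whether a simple cubic graph has a proper 3-edge-coloring is NP-complete [21]. Take such a graph with vertex set $[m]$. By passing to disjoint copies, we may assume $m\ge10$. Let $n=m^2$.

**Construction.** Coordinate $(x,t)$ is position $t$ in block $x$. At each vertex, label the three incident edges $1,2,3$ arbitrarily. Define $A$ as the direct sum of the following symmetric orthogonal matrices:

- For an edge $xy$ with label $i$ at $x$ and label $j$ at $y$, use $\frac15\left(\begin{smallmatrix}3&4\\4&-3\end{smallmatrix}\right)$ on the coordinates $(x,i),(y,j)$.
- For each $t\ge4$, use $I-\frac2m\mathbf 1\mathbf 1^\top$ on the coordinates $\{(x,t):x\in[m]\}$.

Then $A$ is rational and orthogonal, and $A^{-1}=A$.

**A coloring gives a factorization.** Relabel the edges at each vertex by their colors. This conjugates $A$ by a block-diagonal permutation matrix and makes every block diagonal. Thus $A\in\mathcal U$.

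**A nearby product gives a coloring.** Suppose $M=L_1DL_2$ satisfies $\|A-M\|_F<\xi:=1/(100n)$. We make no assumption on the conditioning of the factors. The matrix $M$ is invertible, and $\|M^{-1}-A\|\le2\xi$. All three factors are invertible, and the blocks of $D^{-1}$ are diagonal.

For $x\ne y$, consider the product of blocks
$$Z_{xy}=M_{xy}(M^{-1})_{yy}M_{yx}(M^{-1})_{xx}=(L_1)_{xx}\,\Lambda_{xy}\,(L_1)_{xx}^{-1}.$$
Here $\Lambda_{xy}=D_{xy}(D^{-1})_{yy}D_{yx}(D^{-1})_{xx}$ is diagonal, and $\Lambda_{xy}=\Lambda_{yx}$.

Let $Z^0_{xy}=A_{xy}A_{yy}A_{yx}A_{xx}$. Then $\|Z_{xy}-Z^0_{xy}\|\le7\xi$. Put
$$a=\frac4{m^2}\Big(1-\frac2m\Big)^2\in[200\xi,\ 0.04],\qquad b=\frac{144}{625}.$$
The matrix $Z^0_{xy}$ is diagonal. Its entries at the positions $t\ge4$ equal $a$. If $xy$ is an edge, its entry at the label of that edge at $x$ equals $-b$. All other entries vanish.

A perturbation of a Hermitian matrix has all its eigenvalues within the norm of the perturbation of the original spectrum (Bauer–Fike). So each $\Lambda_{xy}(t,t)$ is within $7\xi$ of a unique value $\lambda_{xy}(t)\in\{0,a,-b\}$. By continuity along the segment from $Z^0_{xy}$ to $Z_{xy}$, these values have the same multiplicities as in $Z^0_{xy}$.

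For distinct $x,y,z$, the matrices $Z_{xy}$ and $Z_{xz}$ are diagonalized by the same matrix $(L_1)_{xx}$. Applying the same bound to their sum and difference shows that $\lambda_{xy}(t)\pm\lambda_{xz}(t)$ lies within $28\xi<a$ of the spectrum of $Z^0_{xy}\pm Z^0_{xz}$. This has two consequences.

1. The difference has spectrum in $\{0,\pm b\}$. Hence $\lambda_{xy}(t)=a$ forces $\lambda_{xz}(t)=a$. Since $\lambda_{xy}=\lambda_{yx}$, the set $\{t:\lambda_{xy}(t)=a\}$ is the same for all pairs. It has $m-3$ elements. Call the other three indices the *colors*.
2. The sum has spectrum in $\{0,2a,-b\}$. Hence $\lambda_{xy}(t)$ and $\lambda_{xz}(t)$ cannot both equal $-b$.

Give each edge $xy$ the unique $t$ with $\lambda_{xy}(t)=-b$. By the first consequence, this is one of the three colors. By the second, adjacent edges receive different colors. $\square$
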